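# Minimax bias of ψ-regression for functional ergodic data and the entropy of the outlier times

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stationary ergodic series with functional covariates contains a proportion ε of arbitrary outliers. We determine the smallest asymptotic $L_1$ error with which its regression function can be estimated, in terms of ε and the entropy rate $H$ of the unknown outlier times. For Gaussian noise this error equals Huber's minimax bias when $H$ is large, and is equivalent to $\sqrt{2\varepsilon H/(1-2\varepsilon)}$ as $H\to0$. Consistent estimation with $0<\varepsilon<1/2$ is therefore possible exactly when $H=0$. We also give a kernel ψ-estimator with a finite-sample bound that adapts to the complexity of the outlier times.

**Keywords:** Robust regression, ergodic data, functional data, minimax bias, entropy rate.

## 1 Introduction

Robust kernel regression on a functional covariate was introduced by Azzedine et al. (2008) for independent data. Building on Laïb and Louani (2010), Benziadi, Gheriballah and Laksaci (2016) studied its asymptotic normality for ergodic data. Their reason for using a score function ψ is the presence of outliers, and for the same reason they recommend the $L_1$ error. Their theorem, however, concerns the ψ-regression of the law that is observed. It leaves open how well the uncontaminated regression can be recovered from an ergodic series.

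For independent data the answer goes back to Huber (1964). If a proportion ε of a normal sample with unit variance is contaminated, the smallest achievable worst-case bias is
$$\beta_\varepsilon=\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big),$$
and the median attains it. See Martin et al. (1989) for regression and Chen et al. (2018) for general lower bounds. Recent work on the choice of ψ (Feng et al. 2024, Young et al. 2026) optimizes the variance under independent sampling.

In a time series, outliers also have a pattern in time. Martin and Yohai (1986) modelled it by a binary process and computed its influence on given estimators. When outliers fill whole batches of a *known* partition, Qiao and Valiant (2018) and Jain and Orlitsky (2020) showed, for discrete distributions, that the bias decreases with the batch size. We know of no minimax theory for an unknown pattern of arbitrary form.

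This paper gives such a theory. Theorem 1 expresses the minimax bias, over all ergodic patterns of entropy rate at most $H$, by a variational formula involving a single observation. Theorem 2 evaluates it for Gaussian noise. Huber's bound turns out to need enough randomness in the outlier times. If those times have zero entropy, even 49% of arbitrary outliers cause no asymptotic bias. Theorem 3 gives a finite-sample bound that also allows the outliers to depend on future noise.

Several tools are borrowed. The upper bound uses the universal predictor of Algoet (1992); see also Morvai et al. (1996). The lower bound combines Huber's two-point construction with the soft covering lemma of Wyner (1975). Theorem 3 combines the resilience idea of Steinhardt et al. (2018) with code-length penalties as in Barron and Cover (1991). The principle that zero-entropy processes can be separated from independent noise is due to Furstenberg (1967).

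Section 2 describes the model and Section 3 the hypotheses. The results are in Section 4, followed by special cases in Section 5 and applications in Section 6. The remaining proofs are in the Appendix.

## 2 The contaminated ψ-regression model and its estimate

Let $(X_i,Y_i,B_i)_{i\in\mathbb Z}$ take values in $\mathcal F\times\mathbb R\times\{0,1\}$, where $(\mathcal F,d)$ is a complete separable metric space. We observe $(X_i,Y_i)$ for $1\le i\le n$. The indicator $B_i$ is hidden. When $B_i=1$ the response is arbitrary. When $B_i=0$ the noise $Y_i-\theta(X_i)$ has its conditional law in a given class $\mathcal C$. The function θ belongs to the set Θ of $L$-Lipschitz maps from $\mathcal F$ to $[-A,A]$.

One example is $\mathcal C=\{N(0,1)\}$. The ψ-regression model is another. For a nondecreasing ψ with $|\psi|\le1$ and constants $\gamma,u_0>0$, put
$$\mathcal C_\psi=\Big\{F:\ \int\psi(y+u)\,dF\ge\gamma u,\ \ \int\psi(y-u)\,dF\le-\gamma u\ \text{ for }0\le u\le u_0\Big\}.$$

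The minimax estimator is constructed in Section 4. Here we define an explicit kernel estimate of $\theta(x)$ for $\mathcal C_\psi$. Fix $0<\varepsilon<1/2$, $0<\delta<1$ and a bandwidth $h$. Fix also a code length ℓ on the subsets of $\{1,\dots,n\}$, that is, a function with $\sum_De^{-\ell(D)}\le1$. Let
$$\mathcal N=\{i\le n:d(x,X_i)\le h\},\qquad N=|\mathcal N|,\qquad z=\log(12n^2/\delta),$$
$$\tau(D,D')=\sqrt{2Nz}+2\sqrt{\varepsilon N\,(z+\ell(D)+\ell(D'))}.$$
Call $D$ *admissible* if $|D\cap\mathcal N|\le\varepsilon N$. Call $(t,D)$ *acceptable* if $|t|\le A$, $D$ is admissible and, for every admissible $D'$,
$$\sum_{i\in\mathcal N\setminus(D\cup D')}\psi(Y_i-t-Lh)\le\tau(D,D'),\qquad\sum_{i\in\mathcal N\setminus(D\cup D')}\psi(Y_i-t+Lh)\ge-\tau(D,D').\tag{1}$$
Thus the estimating equation must hold approximately after $D$ is deleted, and must survive the deletion of a second simple set.

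Among the sets occurring in an acceptable pair, let $\hat D$ have the least code length, ties being broken in a fixed order. The corresponding values of $t$ form an interval, and $\hat\theta_x$ is its midpoint. If no pair is acceptable, put $\hat\theta_x=0$.

## 3 Notations, hypotheses and comments

We write Ent for Shannon entropy, $I$ for mutual information and KL for relative entropy, all with natural logarithms. The space $\mathcal P(E)$ of laws on $E$ carries the weak topology. The law of $X_0$ is μ, and $\mathfrak G_{i-1}=\sigma(X_j,\,j\le i;\ Y_j,\,j<i)$. Throughout, $0<\varepsilon<1/2$.

**(H1)** $\theta\in\Theta$, and $\mathcal F$ contains two points at distance at least $2A/L$.

**(H2)** $\mathcal C$ is nonempty, convex, weakly closed and stable under $y\mapsto-y$.

**(H3)** $(X_i,Y_i,B_i)$ is stationary and ergodic. The law of $Y_i-\theta(X_i)$ given $\mathfrak G_{i-1}$ and $B_i=0$ belongs to $\mathcal C$ almost surely.

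**(H4)** $\mathbb P(B_0=1\mid X_0)\le\varepsilon$ almost surely, and $\lim_n n^{-1}\mathrm{Ent}(B_1,\dots,B_n)\le H$.

Let $\mathcal M(\varepsilon,H)$ be the set of pairs (process, θ) satisfying these hypotheses. The minimax bias is
$$\mathcal R(\varepsilon,H)=\inf_{(\hat\theta_n)}\ \sup_{\mathcal M(\varepsilon,H)}\ \limsup_{n\to\infty}\ \mathbb E\int|\hat\theta_n-\theta|\,d\mu .$$

Call $t,t'\in[-A,A]$ *$(\varepsilon,H)$-confusable* if there are random variables $U,Y,B,B'$, with $Y$ real and $B,B'$ binary, such that
$$\mathrm{Law}(Y-t\mid U,B=0)\in\mathcal C,\qquad\mathrm{Law}(Y-t'\mid U,B'=0)\in\mathcal C,\tag{2}$$
$$\mathbb P(B=1)+\mathbb P(B'=1)\le2\varepsilon,\qquad I(B;Y\mid U)+I(B';Y\mid U)\le2H.\tag{3}$$
Let $b(\varepsilon,H)$ be the supremum of $|t-t'|/2$ over confusable pairs. Let $\bar b(\varepsilon,\cdot)$ be the least concave majorant of $b(\varepsilon,\cdot)$ on $[0,\infty)$.

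Three reductions will be used.

* **(R1)** $U$ may be given at most five values. Apply Carathéodory's theorem to the four quantities in (3), computed conditionally on $U$.
* **(R2)** $B$ and $B'$ may be taken independent given $(U,Y)$, since (2) and (3) never involve them jointly.
* **(R3)** Each frequency may be taken at most ε, and each information at most $H$. Add a fair coin to $U$ and, on heads, replace $(Y,B,B')$ by $(t+t'-Y,B',B)$.

*Comments on the hypotheses.* The condition on $\mathcal F$ holds in every nontrivial Banach space and serves only for the lower bound. A known Lipschitz constant is also used by Yakowitz et al. (1999) for regression under ergodicity. (H2) holds for $\{N(0,1)\}$, and for a nonempty $\mathcal C_\psi$ with ψ odd and continuous.

(H3) is the usual martingale condition of this literature, imposed at clean times only. The times and values of the outliers may react to the whole past, and may affect later covariates. No mixing, small-ball or conditional density assumption is made.

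## 4 Results

**Theorem 1.** *Assume (H1)–(H4).*

*(a) For every $H>0$,*
$$\sup_{\varepsilon'<\varepsilon}\bar b(\varepsilon',H)\le\mathcal R(\varepsilon,H)\le\bar b(\varepsilon,H).$$
*In particular, for each $H>0$ we have $\mathcal R(\varepsilon,H)=\bar b(\varepsilon,H)$ for all but at most countably many ε.*

*(b) Suppose that no law in $\mathcal C$ has a nonzero translate in $\mathcal C$. Then one estimator satisfies $\mathbb E\int|\hat\theta_n-\theta|\,d\mu\to0$ throughout $\mathcal M(\varepsilon,0)$.*

For a standard normal $Z$ and $s>0$, put
$$m_s=\mathbb E\sqrt{Z^2+s^2},\qquad q_s(y)=\frac{y+\sqrt{y^2+s^2}}{m_s},\qquad\eta_s=\mathbb E\,q_s(Z)\log q_s(Z).$$

**Theorem 2.** *Let $\mathcal C=\{N(0,1)\}$ and $A\ge\beta_\varepsilon$. Then $\mathcal R(\varepsilon,H)=\bar b(\varepsilon,H)>0$ for every $\varepsilon\in(0,1/2)$ and $H>0$. Moreover:*

*(i) We have*
$$\mathcal R(\varepsilon,H)\le\min\Big\{\beta_\varepsilon,\sqrt{\frac{2\varepsilon H}{(1-\varepsilon)(1-2\varepsilon)}}\Big\},$$
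*and $\mathcal R(\varepsilon,H)=\beta_\varepsilon$ if $H$ is at least the entropy of a Bernoulli(ε) variable.*

*(ii) As $H\to0$ with ε fixed,*
$$\mathcal R(\varepsilon,H)\sim\sqrt{\frac{2\varepsilon H}{1-2\varepsilon}}.$$

*(iii) As $\varepsilon\to0$ with $s$ fixed, $\mathcal R(\varepsilon,\varepsilon\eta_s)\sim\varepsilon/m_s$.*

Part (iii) describes the transition between the two regimes. As $s\to0$, $1/m_s$ tends to Huber's constant $\sqrt{\pi/2}$ and $\eta_s$ tends to about $0.977$. The extremal score in the proof is $\operatorname{arcsinh}(y/s)$. Up to scale, it passes from the score of the mean to that of the median as $s$ decreases.

The next result does not use (H2)–(H4).

**Theorem 3.** *Let $\theta\in\Theta$. For some filtration, let $(X_i)$ be predictable and let $(\xi_i)$ be adapted, with conditional laws given the past in $\mathcal C_\psi$. Suppose that $Y_i=\theta(X_i)+\xi_i$ outside a set $\mathcal O\subset\{1,\dots,n\}$. This set and the responses on it may depend on the entire sequence. Put*
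$$r=\frac{6}{\gamma(1-2\varepsilon)}\Big(\sqrt{\frac zN}+\sqrt{\frac{\varepsilon\,\ell(\mathcal O)}N}\Big).$$
*With probability at least $1-\delta$, if $N\ge1$, $\mathcal O$ is admissible and $r\le u_0$, then*
$$|\hat\theta_x-\theta(x)|\le2Lh+r+u_0/n.$$

*Proof of Theorem 1.* Let $P_i=\mathrm{Law}(Y_i\mid\mathfrak G_{i-1})$. The estimator will be a function of an estimate of
$$\Lambda_0=\mathrm{Law}(X_0,P_0)\in\mathcal L:=\mathcal P(\mathcal F\times\mathcal P(\mathbb R)).$$
For $\Lambda\in\mathcal L$, let $\mu_\Lambda$ be its first marginal. For a law Γ of a pair $(Y,B)$, write $\Gamma_Y$ for the law of $Y$, $e(\Gamma)$ for the probability that $B=1$, and $I(\Gamma)$ for the mutual information.

Let $\Theta(\Lambda)$ be the set of $\theta\in\Theta$ for which there is a random pair $(X,\Gamma)$, with $(X,\Gamma_Y)$ of law Λ, such that

* **(F1)** almost surely, $e(\Gamma)=1$ or the Γ-law of $Y-\theta(X)$ given $B=0$ lies in $\mathcal C$;
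* **(F2)** $\mathbb E[e(\Gamma)\mid X]\le\varepsilon$;
* **(F3)** $\mathbb E\,I(\Gamma)\le H$.

The set Θ is compact and metrizable for pointwise convergence. The proof rests on five lemmas.

**Lemma 1.** *There are estimators $\hat\Lambda_n$ that converge in probability to $\Lambda_0$ for every stationary ergodic $(X_i,Y_i)$.*

**Lemma 2.** *In $\mathcal M(\varepsilon,H)$, the true θ belongs to $\Theta(\Lambda_0)$.*

**Lemma 3.** *If $\Lambda_k\to\Lambda$, $\theta_k\to\theta$ and $\theta_k\in\Theta(\Lambda_k)$, then $\theta\in\Theta(\Lambda)$.*

**Lemma 4.** *Let $\Lambda\in\mathcal L$. If $H>0$, there is a measurable $g:\mathcal F\to[-A,A]$ with $\int|g-\theta|\,d\mu_\Lambda\le\bar b(\varepsilon,H)$ for all $\theta\in\Theta(\Lambda)$. If $H=0$ and the assumption of (b) holds, any two elements of $\Theta(\Lambda)$ agree $\mu_\Lambda$-almost everywhere.*

**Lemma 5.** *Let $\varepsilon'<\varepsilon$, $0<H'<H$ and $\eta>0$. Two members of $\mathcal M(\varepsilon,H)$ have the same law of $(X_i,Y_i)_{i\in\mathbb Z}$ and regression functions with $\int|\theta-\theta'|\,d\mu\ge2\bar b(\varepsilon',H')-\eta$.*

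The lower bound in (a) follows from Lemma 5, the triangle inequality and the continuity of $\bar b(\varepsilon',\cdot)$ on $(0,\infty)$.

For the upper bound, fix $\eta>0$ and write $\bar b=\bar b(\varepsilon,H)$. For each Λ, choose a continuous $g_\Lambda:\mathcal F\to[-A,A]$ within η, in $L_1(\mu_\Lambda)$, of the function given by Lemma 4. Then Λ has an open neighbourhood $V_\Lambda$ such that
$$\int|g_\Lambda-\theta'|\,d\mu_{\Lambda'}<\bar b+2\eta\qquad\text{for }\Lambda'\in V_\Lambda,\ \theta'\in\Theta(\Lambda').\tag{4}$$
Otherwise there would be violating pairs $(\Lambda_k,\theta_k)$ converging to some $(\Lambda,\theta)$. Lemma 3 gives $\theta\in\Theta(\Lambda)$. The integrals converge because the $\theta_k$ are uniformly bounded and uniformly Lipschitz. This contradicts the choice of $g_\Lambda$.

Since $\mathcal L$ is metrizable, there is a locally finite continuous partition of unity $(\chi_j)$ with $\chi_j$ supported in some $V_{\Lambda_j}$. Set $G(\Lambda)=\sum_j\chi_j(\Lambda)g_{\Lambda_j}$. This map is continuous for the supremum norm. By (4) and convexity,
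$$\int|G(\Lambda)-\theta|\,d\mu_\Lambda\le\bar b+2\eta\qquad\text{for }\theta\in\Theta(\Lambda).$$
By Lemma 1, $\hat\theta_n=G(\hat\Lambda_n)$ converges uniformly in probability to $G(\Lambda_0)$. Lemma 2 and bounded convergence give $\mathcal R\le\bar b+2\eta$. The last assertion of (a) holds because $\bar b$ is monotone in ε.

For (b), take a sequence $(\Lambda_k,\theta_k)$ dense in $\{(\Lambda,\theta):\theta\in\Theta(\Lambda)\}$. Let $\hat k$ be the first index for which the distance from $\Lambda_k$ to $\hat\Lambda_n$ is within $1/n$ of its infimum, and set $\hat\theta_n=\theta_{\hat k}$. Lemmas 1 and 2 give $\Lambda_{\hat k}\to\Lambda_0$ in probability. By compactness of Θ and Lemmas 3 and 4, $\int|\theta'-\theta|\,d\mu$ is uniformly small over $\theta'\in\Theta(\Lambda')$ when $\Lambda'$ is close to $\Lambda_0$. This proves (b). ∎

## 5 Some special cases

In (i)–(iii) the noise is standard normal and $A\ge\beta_\varepsilon$.

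*(i) Unrestricted outlier times.* A binary process of frequency at most ε has entropy rate at most that of independent Bernoulli(ε) trials. At that value of $H$, Theorem 2(i) returns Huber's bias.

*(ii) Zero entropy.* This covers periodic patterns of unknown period, codings of irrational rotations and substitution sequences. Theorem 1(b) treats them all with one estimator.

The time order of the data is essential. Take i.i.d. covariates and place Huber's least favourable outliers along a rotation coding of frequency ε. The constant regressions $\pm\beta_\varepsilon$ then give the same law of $(X_0,Y_0)$. Any estimator whose limit depends only on that law, such as the usual kernel ψ-estimator, still has worst-case bias at least $\beta_\varepsilon$.

*(iii) Patches.* A two-state Markov pattern with frequency ε and mean patch length $m$ has entropy rate equivalent to $2\varepsilon\log m/m$ as $m\to\infty$. The achievable bias is therefore at most $(2+o(1))\,\varepsilon\sqrt{\log m/((1-2\varepsilon)m)}$.

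*(iv) Unknown noise law.* Lemma 6 in the Appendix gives the following.

**Corollary 1.** *If $\mathcal C=\mathcal C_\psi$ satisfies (H2), then as $H\to0$,*
$$\mathcal R(\varepsilon,H)\le\frac{1+o(1)}\gamma\sqrt{\frac{2\varepsilon H}{1-2\varepsilon}}.$$

By Theorem 2, the order $\sqrt H$ is exact whenever $\mathcal C_\psi$ contains a centred normal law.

*(v) Independent covariates.* In the proof of Lemma 5, one may use a single confusable pair, constant regression functions, and i.i.d. covariates of any law, independent of everything else. The lower bound is then $b(\varepsilon',H')$. The lower bounds of Theorem 2 are proved for $b$ itself, so its constants are also sharp for every i.i.d. design.

## 6 Some applications

### 6.1 Confidence intervals

In the setting of Theorem 3, suppose that $\mathcal O$ is admissible and $\ell(\mathcal O)\le\ell_0$. Collect all $t$ such that $(t,D)$ is acceptable for some $D$ with $\ell(D)\le\ell_0$. The proof of Theorem 3 shows that this set contains $\theta(x)$ with probability at least $1-\delta$. On the same event, all its points obey the conclusion of that theorem with $\ell_0$ in place of $\ell(\mathcal O)$.

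### 6.2 Choice of the smoothing parameter

Let the curves be i.i.d. with $\mathbb P(d(x,X_0)\le h)\ge\exp(-c/h^2)$ for small $h$, as for Brownian motion at a Cameron–Martin point. Let $\mathcal O$ be independent of the curves, have at most $\varepsilon_0n$ elements with $\varepsilon_0<\varepsilon$, and consist of at most $n^{1-a}$ intervals, where $0<a<1$.

Give a set with $j$ maximal intervals the code length $(2j+1)\log(n+1)$, and take $h^2=2c/(a\log n)$. With probability tending to one, $N\ge n^{1-a/2}/2$ and $\mathcal O$ is admissible. Theorem 3 with $\delta=1/n$ gives an error $O_{\mathbb P}((\log n)^{-1/2})$. This is the usual kernel rate for such curves without outliers.

### 6.3 Prediction

The estimator of Theorem 1(a) converges uniformly in probability. Its forecast error $\mathbb E|\hat\theta_n(X_{n+1})-\theta(X_{n+1})|$ thus has the same limit as its $L_1$ error. Lemma 5 applies to this loss too, so Theorems 1(a) and 2 also give the minimax error for forecasting the uncontaminated signal.

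These results describe what is statistically possible. The estimator of Theorem 1 uses ε and $H$ and comes with no rate, and that of Theorem 3 requires a search over subsets. Exact constants are established under (H3), and are not claimed for the anticipating outliers of Theorem 3.

## 7 Appendix

Write $W_i=(Y_i,X_{i+1})$, so that $\mathfrak G_{i-1}=\sigma(W_j,\,j<i)$, and $W_j^k=(W_j,\dots,W_k)$.

*Proof of Lemma 1.* We use the following theorem of Algoet (1992). For a Polish space $E$ there are measurable maps $\pi_m:E^m\to\mathcal P(E)$ such that, for every stationary ergodic $E$-valued process $(W_i)$, $\pi_m(W_{-m}^{-1})$ converges weakly, almost surely, to $\mathrm{Law}(W_0\mid W_j,\,j<0)$.

Let $\hat P_i$ be the first marginal of $\pi_{i-1}(W_1^{i-1})$, and let $\hat\Lambda_n$ be the empirical law of $(X_i,\hat P_i)$, $2\le i\le n$. By stationarity, the expected bounded-Lipschitz distance between $\hat P_i$ and $P_i$ tends to zero. By the ergodic theorem, the empirical law of $(X_i,P_i)$ tends to $\Lambda_0$. The lemma follows. ∎

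*Proof of Lemma 2.* Take $X=X_0$ and $\Gamma=\mathrm{Law}(Y_0,B_0\mid\mathfrak G_{-1})$. Then (F1) and (F2) follow from (H3) and (H4). By the chain rule,
$$\mathrm{Ent}(B_1^n)\ge I(B_1^n;W_1^n)=\sum_{i=1}^nI(B_1^n;W_i\mid W_1^{i-1})\ge\sum_{i=1}^nI(B_i;Y_i\mid W_1^{i-1}).$$
By stationarity, the $i$th term of the last sum is
$$\mathrm{Ent}(B_0\mid W_{1-i}^{-1})-\mathrm{Ent}(B_0\mid W_{1-i}^{-1},Y_0).$$
By martingale convergence it tends to $I(B_0;Y_0\mid\mathfrak G_{-1})=\mathbb E\,I(\Gamma)$. Dividing by $n$ gives (F3). ∎

*Proof of Lemma 3.* Let $(X^{(k)},\Gamma_k)$ satisfy (F1)–(F3) for $(\Lambda_k,\theta_k)$. Preimages of compact sets under $\Gamma\mapsto\Gamma_Y$ are compact, so these pairs are tight. By Skorokhod's representation we may assume that a subsequence converges almost surely to some $(X,\Gamma)$. Then $(X,\Gamma_Y)$ has law Λ, $\theta_k(X^{(k)})\to\theta(X)$ and $e(\Gamma_k)\to e(\Gamma)$.

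When $e(\Gamma)<1$, the conditional laws given $B=0$ converge weakly. Since $\mathcal C$ is closed, (F1) holds. For bounded continuous $f\ge0$, the inequality $\mathbb E[(e(\Gamma_k)-\varepsilon)f(X^{(k)})]\le0$ passes to the limit, which gives (F2). Finally, (F3) follows from Fatou's lemma and the weak lower semicontinuity of mutual information. ∎

*Proof of Lemma 4.* We may assume that $\Theta(\Lambda)$ is nonempty. Take a dense sequence $(\theta_k)$ in it. Realize the corresponding $\Gamma_k$ on one probability space, conditionally independent given a pair $(X,P)$ of law Λ, with $(\Gamma_k)_Y=P$. Put $c_k(x)=\mathbb E[I(\Gamma_k)\mid X=x]$, so that $\int c_k\,d\mu_\Lambda\le H$.

Condition on $X=x$ and let $U=(\Gamma_k,\Gamma_l)$. Draw $Y$ from $P$, then $B$ from $\Gamma_k(\cdot\mid Y)$ and $B'$ from $\Gamma_l(\cdot\mid Y)$. By (F1) and (F2), for almost every $x$ and all $k,l$,
$$|\theta_k(x)-\theta_l(x)|\le2b\Big(\varepsilon,\frac{c_k(x)+c_l(x)}2\Big).\tag{5}$$

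Let $H>0$. Take a supporting line $c\mapsto\alpha+\lambda c$ of $\bar b(\varepsilon,\cdot)$ at $H$; it has $\lambda\ge0$. By (5), $\theta_k-\alpha-\lambda c_k\le\theta_l+\alpha+\lambda c_l$ almost everywhere. Hence
$$g=\inf_l(\theta_l+\alpha+\lambda c_l)$$
satisfies $|g-\theta_k|\le\alpha+\lambda c_k$ for every $k$. Truncating $g$ to $[-A,A]$ preserves this. Integration gives $\int|g-\theta_k|\,d\mu_\Lambda\le\alpha+\lambda H=\bar b(\varepsilon,H)$, and density extends the bound to $\Theta(\Lambda)$.

Let $H=0$. By (5) it suffices to show $b(\varepsilon,0)=0$. In (3), each of $B,B'$ is now independent of $Y$ given $U$. Since $2\varepsilon<1$, there is a value of $U$ at which $B=0$ and $B'=0$ both have positive probability. At that value, the laws of $Y-t$ and $Y-t'$ both lie in $\mathcal C$. Thus $t=t'$. ∎

*Proof of Lemma 5.*

**Step 1: soft covering.** Let Γ be a law of $(Y,B)$, let $P=\Gamma_Y$, and let $\zeta>0$. Draw $J=\lceil e^{m(I(\Gamma)+\zeta)}\rceil$ words of length $m$ with independent Bernoulli$(e(\Gamma))$ letters. Given this list, choose a word $w$ uniformly and draw independent responses with laws $\Gamma(\cdot\mid B=w_i)$.

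Put $\iota(j,y)=d\Gamma(\cdot\mid B=j)/dP\,(y)$. The density $S$ of the response vector relative to $P^{\otimes m}$ is the average over the list of $\prod_i\iota(w_i,y_i)$. Split each product according to whether it exceeds $T=e^{m(I(\Gamma)+\zeta/2)}$. The large parts have expected total mass $o(1)$, by the law of large numbers for $\log\iota(B,Y)$. The average of the small parts has integrated variance at most $T/J$. Therefore
$$\mathbb E\int|S-1|\,dP^{\otimes m}\le o(1)+\sqrt{T/J}\to0.$$
The proportion of ones in the list tends to $e(\Gamma)$ in probability. We can thus fix deterministic lists for which both convergences hold.

**Step 2: one block.** By the definition of $\bar b$, there are weights $p_1+p_2=1$, levels with $p_1H_1+p_2H_2\le H'$, and $(\varepsilon',H_j)$-confusable pairs $(t_j,t'_j)$ such that
$$\sum_jp_j|t_j-t_j'|\ge2\bar b(\varepsilon',H')-\eta/2.$$
Represent the two pairs as in (R1) and (R3), with finite-valued variables $U_1,U_2$. Take $x_1,x_2$ as in (H1). Lipschitz extension and truncation give $\theta,\theta'\in\Theta$ with $\theta(x_j)=t_j$ and $\theta'(x_j)=t_j'$.

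Call $c=(j,u)$ a cell if $p_c=p_j\mathbb P(U_j=u)>0$. It carries the conditional laws $\Gamma_c$ of $(Y,B)$ and $\Gamma'_c$ of $(Y,B')$, which have a common marginal $P_c$. Form a block with $m_c=\lfloor mp_c\rfloor$ positions for each cell, and put $X=x_j$ at the positions of $(j,u)$.

Apply Step 1 independently in each cell, first with the $\Gamma_c$ and then with the $\Gamma'_c$. This gives two mechanisms, each producing a pattern and a response block. Their response laws $M$ and $M'$ are both within $o(1)$ of $\bigotimes_cP_c^{\otimes m_c}$ in total variation. Let $\kappa=o(1)$ be the common mass of $(M'-M)_+$ and $(M-M')_+$.

Modify the first mechanism as follows. With probability $\kappa/(1+\kappa)$, declare the whole block to be outliers and draw it from $(M'-M)_+/\kappa$. Modify the second in the same way with $(M-M')_+/\kappa$. Both response laws now equal $(M\vee M')/(1+\kappa)$.

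**Step 3: the processes.** Concatenate independent blocks and shift by an independent uniform phase. The two processes are stationary and ergodic, and their observed parts have the same law.

Consider the first process; the second is treated identically. Condition on the phase, the entire pattern and the earlier responses. A clean response in cell $c$ then has law $\Gamma_c(\cdot\mid B=0)$, so its noise law lies in $\mathcal C$. A closed convex class is stable under mixtures, and (H3) follows.

The outlier frequency given $X_0$ is at most $\varepsilon'+o(1)$. A block has at most $1+\prod_c\lceil e^{m_c(I(\Gamma_c)+\zeta)}\rceil$ possible patterns, so the entropy rate is at most $H'+\zeta+o(1)$. Also $\mu\{x_j\}\to p_j$. Take $\zeta<H-H'$ and $m$ large. ∎

**Lemma 6.** *Let $t,t'$ be $(\varepsilon,H)$-confusable. Put $\Delta=|t-t'|$ if $\mathcal C=\{N(0,1)\}$, and $\Delta=\gamma\min(|t-t'|,u_0)$ if $\mathcal C=\mathcal C_\psi$. Then*
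$$\Delta^2\le\frac{8\varepsilon H}{(1-\varepsilon)(1-2\varepsilon)}.$$
*Moreover, uniformly over such pairs, $\Delta^2\le(1+o(1))\,8\varepsilon H/(1-2\varepsilon)$ as $H\to0$.*

*Proof.* Assume $t>t'$, (R1) and (R2). Let $f(y)=y$ in the first case and $f(y)=\psi(y-t')$ in the second. Work conditionally on a value of $U$. The means of $f(Y)$ given $B=0$ and given $B'=0$ differ by at least Δ. Under either of these laws $F$, the function $f$ is sub-Gaussian with variance parameter one. Hence $\mathrm{KL}(Q\|F)\ge(\int f\,dQ-\int f\,dF)^2/2$ for every $Q$.

Let $e,e'$ be the probabilities of $B=1$ and $B'=1$, and put $v=e+e'$. Let
$$a=\mathbb P(B=B'=0),\qquad\pi=\mathbb P(B'=1\mid B=0),\qquad\pi'=\mathbb P(B=1\mid B'=0).$$
By (R2),
$$I(B';Y)=I(B';B)+I(B';Y\mid B)\ge I(B';B)+(1-e)\,I(B';Y\mid B=0).\tag{6}$$

Suppose $a>0$, and let $d_1=\mathbb E[f\mid B=B'=0]-\mathbb E[f\mid B=0]$. If $\pi>0$, the corresponding difference on $\{B=0,B'=1\}$ is $-(1-\pi)d_1/\pi$. Thus $I(B';Y\mid B=0)\ge(1-\pi)d_1^2/(2\pi)$, and (6) gives $ad_1^2\le2\pi I(B';Y)$. This also holds when $\pi=0$, since then $d_1=0$.

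Exchanging the roles of $B$ and $B'$ gives $ad_2^2\le2\pi'I(B;Y)$, where $|d_1|+|d_2|\ge\Delta$. By the Cauchy–Schwarz inequality,
$$I(B;Y)+I(B';Y)\ge w\Delta^2/2,\qquad w=\frac a{\pi+\pi'}.$$
Set $w=0$ when $a=0$. Averaging over $U$ yields
$$\Delta^2\,\mathbb Ew\le4H.\tag{7}$$

If $v<1$, then $a\ge1-v$ and
$$\frac1w=\frac2a-\frac1{1-e}-\frac1{1-e'}\le\frac2{1-v}-\frac2{1-v/2}.$$
So $w\ge(1-v)_+(1-v/2)/v$ in all cases. This bound is convex and nonincreasing in $v$, and $\mathbb Ev\le2\varepsilon$. Jensen's inequality and (7) give the first claim.

For the second, regard $w$ as a lower semicontinuous function, with values in $[0,\infty]$, of the $2\times2$ table of $(B,B')$ given $U$. By (6), $I(B;B'\mid U)\to0$ as $H\to0$. Every limit law of the table is therefore carried by product tables, and satisfies $\mathbb Ev\le2\varepsilon$. On product tables,
$$w=\frac{(1-e)(1-e')}v\ge\frac{(1-v)_+}v.$$
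Lower semicontinuity and Jensen's inequality give $\liminf\mathbb Ew\ge(1-2\varepsilon)/(2\varepsilon)$. Now apply (7). ∎

We shall also use the following remark. If $b(\varepsilon,H)\le C\sqrt H$ for $H\le H_0$, then $b\le A$ implies
$$\bar b(\varepsilon,H)\le C\sqrt H+AH/H_0\qquad\text{for all }H.\tag{8}$$
Corollary 1 follows from Theorem 1, Lemma 6 and (8).

*Proof of Theorem 2.* Let $f_t$ be the density of $N(t,1)$. By translation, a confusable pair may be taken to be $\pm\beta$ with $\beta\ge0$.

**Equality for every ε.** Let $\pm\beta$ be $(\varepsilon,H_1)$-confusable, with $\beta>0$ and $U$ finite-valued. For $0<\rho<1$, replace $Y$ by $\rho Y+\sqrt{1-\rho^2}Z$, with $Z$ an independent standard normal variable. The centres become $\pm\rho\beta$ and the informations do not increase. All outlier laws now have positive densities.

At some value of $U$ we have $e+e'<1$. There $e,e'>0$, because a normal density dominates no positive multiple of a nonzero translate of itself. At this value of $U$, the two outlier components of the law of $Y$ therefore have a common nonzero minorant.

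Remove a small multiple of this minorant and renormalize. Both frequencies decrease strictly, (2) is preserved, and the informations change by an arbitrarily small amount. Letting $\rho\to1$, we obtain
$$b(\varepsilon,H_1)\le\sup_{\varepsilon'<\varepsilon}b(\varepsilon',H_2)\qquad\text{for }H_1<H_2.$$
Take two-point mixtures and use the continuity of $\bar b(\varepsilon,\cdot)$ on $(0,\infty)$. The two bounds in Theorem 1(a) then coincide.

**Part (i).** For a confusable pair $\pm\beta$,
$$1\ge\mathbb P(B=0,Y>0)+\mathbb P(B'=0,Y<0)\ge2(1-\varepsilon)\Phi(\beta).$$
So $\beta\le\beta_\varepsilon$. Together with Lemma 6 this gives the stated bound for $b$. The bound is concave in $H$, so it holds for $\bar b$.

Conversely, take $U$ constant and give $Y$ Huber's density $(1-\varepsilon)\max(f_{\beta_\varepsilon},f_{-\beta_\varepsilon})$. Both indicators are Bernoulli(ε), and each information is at most the entropy of that law.

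**Part (ii).** The upper bound follows from Lemma 6 and (8). For the lower bound, fix $0<v<2\varepsilon$, take $U$ constant, and let $t=\Delta\to0$ and $t'=0$. Give $Y$ the density
$$\max\{f_0,(1-v)f_\Delta\}/K,$$
where the normalizing constant is $K=1+O(e^{-c/\Delta^2})$ for some $c>0$. The clean components are $(1-v)f_\Delta/K$ for $t$ and $f_0/K$ for $t'$.

The two frequencies sum to $v+o(1)$, and $I(B';Y)\le\mathrm{Ent}(B')=o(\Delta^2)$. Also
$$\mathbb P(B=0\mid Y=y)=\min\{1,(1-v)e^{\Delta y-\Delta^2/2}\}.$$
As a function of $Y$, this has variance $(1+o(1))(1-v)^2\Delta^2$ and third absolute central moment $O(\Delta^3)$. Expanding the binary relative entropy gives
$$I(B;Y)\sim\frac{(1-v)\Delta^2}{2v}.$$
Hence $\liminf_{H\to0}b(\varepsilon,H)^2/H\ge v/(1-v)$. Let $v\uparrow2\varepsilon$. By monotonicity, this also proves positivity for all $H>0$.

**Part (iii), upper bound.** Let $f(y)=\operatorname{arcsinh}(y/s)$. Take an $(\varepsilon,H)$-confusable pair $t=\beta$, $t'=-\beta$ satisfying (R2) and (R3). Put $C=\{B=0\}$ and $C'=\{B'=0\}$. Since $f$ is odd and increasing,
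$$2(1-\varepsilon)\mathbb Ef(Z+\beta)\le\mathbb E[f(Y);C]-\mathbb E[f(Y);C']=\mathbb E[f(Y);C\setminus C']-\mathbb E[f(Y);C'\setminus C].$$
By (6),
$$H\ge\mathbb E\big[\mathbf 1_{C\setminus C'}\,\mathrm{KL}\big(\mathrm{Law}(Y\mid U,C\setminus C')\,\big\|\,N(\beta,1)\big)\big].$$
Apply the inequality $\int f\,dQ\le\mathrm{KL}(Q\|F)+\log\int e^fdF$. Since $\mathbb P(C\setminus C')\le\varepsilon$ and $\mathbb Ee^{f(Z+\beta)}\ge1$, we get
$$\mathbb E[f(Y);C\setminus C']\le H+\varepsilon\log\mathbb Ee^{f(Z+\beta)}.$$
The other term is symmetric. Thus
$$(1-\varepsilon)\mathbb Ef(Z+\beta)\le H+\varepsilon\log\mathbb Ee^{f(Z+\beta)}.$$
Now $\beta\le\beta_\varepsilon\to0$ and $\mathbb Ee^{f(Z)}=m_s/s$. With error terms that do not depend on $H$,
$$b(\varepsilon,H)\le(1+o(1))\frac{H+\varepsilon\log(m_s/s)+o(\varepsilon)}{\mathbb Ef'(Z)}.$$
The right side is affine in $H$, so it also bounds $\bar b$. Since $\log q_s=f-\log(m_s/s)$,
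$$\eta_s+\log(m_s/s)=\mathbb E[q_s(Z)f(Z)]=\frac{\mathbb E[Zf(Z)]}{m_s}=\frac{\mathbb Ef'(Z)}{m_s}.$$
At $H=\varepsilon\eta_s$ the bound is therefore $(1+o(1))\varepsilon/m_s$.

**Part (iii), lower bound.** Fix $0<\rho<1$. Put $\beta=\rho\varepsilon/m_s$ and $k=(1-\varepsilon)(f_\beta-f_{-\beta})/(\rho\varepsilon)$. As $\varepsilon\to0$, $k(y)\to2yf_0(y)/m_s$, and $|k|/f_0$ is bounded by a constant times $e^{|y|}$.

For small ε we have $\int|k|<2$. We can therefore choose $\sigma>0$ with $\int\sqrt{k^2+\sigma^2f_0^2}=2$, and then $\sigma\to2s/m_s$. The densities
$$Q_\pm=\frac\rho2\Big(\pm k+\sqrt{k^2+\sigma^2f_0^2}\Big)+(1-\rho)f_0$$
satisfy
$$(1-\varepsilon)f_\beta+\varepsilon Q_-=(1-\varepsilon)f_{-\beta}+\varepsilon Q_+.$$
These two decompositions define $(Y,B,B')$, with $U$ constant. We have $I(B;Y)\le\varepsilon\,\mathrm{KL}(Q_-\|f_\beta)$, and symmetrically for $B'$.

The ratios $Q_\pm(y)/f_0(y)$ tend to $\rho q_s(\pm y)+1-\rho$. By dominated convergence and convexity, both informations are at most $\varepsilon(\rho\eta_s+o(1))$. Thus $b(\varepsilon,\varepsilon\eta_s)\ge\rho\varepsilon/m_s$ for small ε. Let $\rho\uparrow1$. ∎

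*Proof of Theorem 3.* For $u$ in the grid $\{ju_0/n:|j|\le n\}$, let $\zeta_i(u)$ be $\psi(\xi_i+u)$ minus its conditional mean. Call $i$ a visit if $d(x,X_i)\le h$. Visits are predictable, so the Azuma–Hoeffding inequality gives two bounds for fixed $k\le n$, $u$, $D$ and $D'$.

* The sum of $\zeta_i(u)$ over the first $k$ visits exceeds $\sqrt{2kz}$ in absolute value with probability at most $2e^{-z}$.
* Its sum over the first $\lfloor2\varepsilon k\rfloor$ visits in $D\cup D'$ exceeds $2\sqrt{\varepsilon k(z+\ell(D)+\ell(D'))}$ in absolute value with probability at most $2e^{-z-\ell(D)-\ell(D')}$.

If there are fewer visits than specified, we sum over all of them. The total probability of these events is at most $4n(2n+1)e^{-z}\le\delta$. Outside them, take $k=N$ and subtract. For all admissible $D,D'$ and all grid points $u$,
$$\Big|\sum_{i\in\mathcal N\setminus(D\cup D')}\zeta_i(u)\Big|\le\tau(D,D').\tag{9}$$

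Suppose that $\mathcal O$ is admissible. For $i\in\mathcal N\setminus\mathcal O$,
$$Y_i-\theta(x)-Lh\le\xi_i\le Y_i-\theta(x)+Lh.$$
The conditional mean of $\psi(\xi_i)$ is zero. By monotonicity and (9) with $u=0$, the pair $(\theta(x),\mathcal O)$ is acceptable. Hence $\ell(\hat D)\le\ell(\mathcal O)$, and
$$\tau(\hat D,\mathcal O)\le2\sqrt2\,\big(\sqrt{Nz}+\sqrt{\varepsilon N\ell(\mathcal O)}\big)<\tfrac12\gamma(1-2\varepsilon)Nr.\tag{10}$$

Let $u$ be the least grid point with $u\ge r$. If $\hat\theta_x\le\theta(x)-2Lh-u$, then $Y_i-\hat\theta_x-Lh\ge\xi_i+u$ on $\mathcal N\setminus\mathcal O$. By (9), (10) and the definition of $\mathcal C_\psi$,
$$\sum_{i\in\mathcal N\setminus(\hat D\cup\mathcal O)}\psi(Y_i-\hat\theta_x-Lh)\ge\gamma u(1-2\varepsilon)N-\tau(\hat D,\mathcal O)>\tau(\hat D,\mathcal O).$$
This contradicts (1). The case $\hat\theta_x\ge\theta(x)+2Lh+u$ is symmetric. Since $u\le r+u_0/n$, the theorem follows. ∎
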